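# When is the sandwich algorithm for Bayesian quantile regression uniformly ergodic? A criterion and sharp burn-in times

Claude

*Autonomous unpublished manuscript*

Hobert and Khare (2016) (hereafter H&K) studied a data augmentation (DA) algorithm and a sandwich algorithm for Bayesian quantile regression with a flat prior and a fixed scale. They proved that both are geometrically ergodic, and that the sandwich algorithm is no slower. Working in the same model, we show that the two algorithms are qualitatively different. The DA algorithm is never uniformly ergodic. The sandwich algorithm is uniformly ergodic exactly when a linear-algebraic condition on the data holds, and this covers every response vector and every quantile level when the design is in general position. For every data set, we determine the burn-in time of each algorithm from distant starting values, up to a bounded error. We also give explicit bounds on the spectral gap and on the mixing time of the sandwich algorithm.

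Let $y\in\mathbb R^n$ be the response vector, and let $X$ be an $n\times p$ matrix of rank $p$ with rows $x_i^T$. Fix $\tau\in(0,1)$ and $\sigma>0$. The target density is proportional to $\exp\{-\sigma^{-1}\sum_i\rho_\tau(y_i-x_i^T\beta)\}$, where $\rho_\tau(u)=u[\tau-I(u<0)]$. From now on we replace $(y,X)$ by $(y,X)/(2\sigma)$, and we put
$$\kappa=1-2\tau,\qquad \delta=1-\kappa^2=4\tau(1-\tau),\qquad r=r(\beta)=y-X\beta .$$
The target is then
$$\pi(\beta)\propto e^{-L(\beta)},\qquad L(\beta)=\|r\|_1-\kappa\mathbf 1^Tr .$$
Unmarked norms of vectors and matrices are Euclidean and spectral.

For $w\in(0,\infty)^n$, let $W=\operatorname{diag}(w)$ and define
$$N=\sum_iw_i,\qquad H=X^TW^{-1}X,\qquad P=XH^{-1}X^T,\qquad h=\mathbf 1^TP\mathbf 1,\qquad \bar r=y-PW^{-1}y,$$
$$A=N-\kappa^2h,\qquad B=\bar r^TW^{-1}\bar r=\min_b\, r(b)^TW^{-1}r(b).$$
Let $\mathrm{GIG}(q,a,b)$ denote the law on $(0,\infty)$ with density proportional to $u^{q-1}e^{-(au+b/u)/2}$. The DA algorithm, which goes back to Kozumi and Kobayashi (2011), moves from $\beta_m=\beta$ as follows.

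**Iteration $m+1$ of the DA algorithm:**

1. Draw $w_i\sim\mathrm{GIG}(1/2,1,r_i^2)$ independently for $i=1,\dots,n$.
2. Draw $\beta_{m+1}\sim \mathrm N_p\big(H^{-1}X^T(W^{-1}y-\kappa\mathbf 1),\,H^{-1}\big)$.

These are the two conditionals of the joint density
$$\pi(\beta,w)\propto\prod_i w_i^{-1/2}\exp\{-r_i^2/(2w_i)-w_i/2+\kappa r_i\}.$$
The sandwich algorithm rescales $w$ between the two draws.

**Iteration $m+1$ of the sandwich algorithm:**

1. Draw $w$ as in the DA algorithm.
2. Draw $g\sim\mathrm{GIG}\big((n+p)/2,A,B\big)$ and set $w'=gw$.
3. Draw $\beta_{m+1}$ as in the DA algorithm, with $w'$ in place of $w$.

The substitution $z_i=2\sigma\tau(1-\tau)w_i$ turns these into the two algorithms of H&K. The middle step is a Haar PX-DA move (Liu and Wu, 1999; Hobert and Marchev, 2008), and it is reversible with respect to the marginal $\pi(w)$. Write $K$ and $K^*$ for the two Markov kernels, and $\|K\|$ and $\|K^*\|$ for their norms on the mean-zero functions in $L^2(\pi)$. Both operators are self-adjoint and positive. H&K's Proposition 1 states that $\|K^*\|\le\|K\|<1$.

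For $\tau=1/2$, Khare and Hobert (2011) had shown that both operators are trace class, with ordered spectra. Geometric ergodicity of related samplers with unknown scale was established by Khare and Hobert (2012) and Choi and Hobert (2013). None of these results gives convergence that is uniform in the starting value. Papaspiliopoulos and Roberts (2008) showed that, in hierarchical models, the parametrization can decide whether a Gibbs sampler is uniformly ergodic. Brown and Khare (2026) obtain uniform ergodicity from one-step moment bounds that are free of the current state, and we use a bound of this type. Lee and Zhang (2024) and Cui and Qin (2025) prove polynomial mixing bounds for Bayesian lasso samplers from suitably chosen initial laws, and the latter paper covers Laplace errors. Our spectral gap estimate follows their method, which combines close coupling with isoperimetry.

Two features of the data govern our results. Call $S\subseteq\{1,\dots,n\}$ *solvable* if the equations $x_i^Tb=y_i$, $i\in S$, have a common solution. The empty set is solvable. For $d\in\mathbb R^p$, let $S_d=\{i:x_i^Td=0\}$, and define
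$$\mathcal D=\{d\ne0: S_d\text{ is not solvable}\},\qquad \gamma=\max_{d\ne0}\frac{|\mathbf 1^TXd|}{\|Xd\|_1},\qquad \rho=|\kappa|\gamma<1 .$$
Thus $\mathcal D=\emptyset$ if and only if every set of rows of rank less than $p$ is solvable. If any $p$ rows of $X$ are linearly independent, which is what we mean by *general position*, then $\mathcal D=\emptyset$ for all $y$. For all other designs, $\mathcal D\neq\emptyset$ for almost all $y$. If the model has an intercept, then $\gamma=1$.

For $\varepsilon\in(0,1)$, let
$$t(\beta,\varepsilon)=\min\{m:\|K^m(\beta,\cdot)-\pi\|_{\rm TV}\le\varepsilon\},\qquad T(R)=\sup_{\|\beta\|\le R}t(\beta,\varepsilon).$$
Define $t^*$ and $T^*$ in the same way from $K^*$. Our results are the following three propositions.

**Proposition 1.** *Fix the data, $\tau$ and $\varepsilon$. As $R\to\infty$,*
$$T(R)=O(1)+\begin{cases}\log R/\log(1/\rho)&\text{if }\rho>0,\\ \log_2\log R&\text{if }\rho=0,\end{cases}$$
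$$T^*(R)=O(1)+\begin{cases}0&\text{if }\mathcal D=\emptyset,\\ \tfrac12\log_2\log R&\text{if }\mathcal D\ne\emptyset\text{ and }\kappa\mathbf 1^TXd=0\text{ for all }d\in\mathcal D,\\ \log_2\log R&\text{otherwise.}\end{cases}$$
*In particular, $T^*(R)\le T(R)/2+O(1)$ for every data set, and $T^*(R)=o(T(R))$ if $\rho>0$ or $\mathcal D=\emptyset$.*

**Proposition 2.** *The DA algorithm is never uniformly ergodic. For each $\tau\in(0,1)$, the following are equivalent.*

*(a) $\mathcal D=\emptyset$.*

*(b) The sandwich algorithm is uniformly ergodic.*

*(c) There are constants $C$ and $m_0$ such that the $m$-step density of the sandwich algorithm satisfies*
$$\sup_{\beta,\tilde\beta}\left|\frac{k^*_m(\tilde\beta\,|\,\beta)}{\pi(\tilde\beta)}-1\right|\le C\|K^*\|^{m-m_0}\qquad\text{for all }m>m_0 .$$

So, when $\mathcal D=\emptyset$, the $L^2$ rate $\|K^*\|$ holds in relative error, uniformly in both arguments.

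For the explicit bounds, let $\ell=\min_b\|r(b)\|_1$ and $\nu=(n+\ell)/\delta$. Call a set $I$ of $p$ indices a *basis* if the submatrix $X_I$ is invertible, and put
$$Q_0=\max_{I\text{ a basis}}\max\big\{\|XX_I^{-1}\|,\ \|y-XX_I^{-1}y_I\|\big\}\ge1 .$$
Let $Q=Q_0$ if $\mathcal D=\emptyset$, and $Q=\infty$ otherwise.

**Proposition 3.** *There is a universal constant $C$ such that, for all data, all $\tau$ and all $\beta$,*
$$\|K^*\|\le\|K\|\le1-\frac1{Cn\nu^2},\qquad t^*(\beta,1/4)\le\log_2\log\big(3\min\{1+\|r(\beta)\|_1,\,Q\}\big)+Cn\nu^4 .$$

When $\mathcal D=\emptyset$, this bounds the mixing time from the worst starting value, and the conditioning of the design enters only through $\log\log (3Q)$.

The proofs rest on two lemmas. The first is a concentration bound for the GIG law. For $q=1/2$, the variable $J$ below is exactly $\chi^2_1$ (Shuster, 1968).

**Lemma 1.** *Let $q\ge1/2$, $x\ge0$, $G\sim\mathrm{GIG}(q,1,x^2)$ and $J=(G-x)^2/G$.*

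*(i) $G$ is stochastically at least as large as $\chi^2_{2q}$.*

*(ii) $Ee^{tJ/2}\le(1-t)^{-q}$ for $0\le t<1$. In particular, $EJ\le2q$.*

*(iii) $G+x^2/G=2x+J$, and both $|G-x|$ and $|x^2/G-x|$ are at most $\sqrt{J(2x+J)}$.*

*Proof.* The ratio of the density of $G$ to that of $\chi^2_{2q}$ is proportional to $e^{-x^2/(2u)}$. This is nondecreasing in $u$, which gives (i). Part (iii) follows from the definition of $J$, since $(G-x)^2=GJ$ and $(x^2/G-x)^2=(x^2/G)J$.

For (ii), let $\psi(x)=\int_0^\infty u^{q-1}e^{-(u-x)^2/(2u)}du$. A change of scale gives
$$Ee^{tJ/2}=(1-t)^{-q}\,\psi((1-t)x)/\psi(x).$$
For $x>0$ we have $\psi(x)=2x^qe^x\mathrm K_q(x)$, where $\mathrm K_q$ is the modified Bessel function. The standard formula $\mathrm K_q(x)\propto x^q\int_1^\infty e^{-xu}(u^2-1)^{q-1/2}du$ shows that
$$\psi(x)\propto\int_0^\infty e^{-s}(s^2+2sx)^{q-1/2}ds .$$
This is nondecreasing in $x$, and (ii) follows. □

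The second lemma is deterministic, and part (iii) is the source of uniform ergodicity. We use the variational formulas
$$v^TPv=\max_{b\ne0}\frac{(v^TXb)^2}{b^THb}=\max_{u\in\operatorname{col}(X)}\{2v^Tu-u^TW^{-1}u\},\qquad v\in\mathbb R^n. \tag{1}$$

**Lemma 2.** *The following hold for all $w$.*

*(i) $P\preceq W$, $\ \delta N\le A\le N$, and $\|P\mathbf 1\|_1\le\sqrt{Nh}\le\gamma N$.*

*(ii) $\|\bar r\|\le Q_0$ and $\|\bar r\|_1\le\sqrt{NB}$.*

*(iii) If $v^TXd=0$ for all $d\in\mathcal D$, then $B\,v^TPv$ is bounded by a constant free of $w$. If $\mathcal D=\emptyset$, then $B\|P\|\le Q^4$.*

*Proof.* The matrix $W^{-1/2}PW^{-1/2}$ is an orthogonal projection. Hence $P\preceq W$, $h\le N$ and $PW^{-1}P=P$. Cauchy–Schwarz gives $\|u\|_1^2\le N\,u^TW^{-1}u$ for every $u$, so $\|P\mathbf 1\|_1\le\sqrt{Nh}$ and $\|\bar r\|_1\le\sqrt{NB}$. Since $P\mathbf 1\in\operatorname{col}(X)$, we have $h\le\gamma\|P\mathbf 1\|_1\le\gamma\sqrt{Nh}$. This proves (i).

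Every weighted least squares estimate is a convex combination of the points $X_I^{-1}y_I$, with $I$ a basis (Ben-Tal and Teboulle, 1990). Thus $\|\bar r\|\le Q_0$, which completes (ii). Boundedness of this estimate was also used by Khare and Hobert (2011).

For (iii), we may assume that $\{1,\dots,n\}$ is not solvable, since otherwise $B=0$. Relabel so that $w_1\le\dots\le w_n$, and let $j$ be the first index for which $S=\{1,\dots,j\}$ is not solvable. Extend a maximal independent set among the first $j-1$ rows to a basis $I$. Then $X_I^{-1}y_I$ solves the first $j-1$ equations, and so
$$B\le Q_0^2/w_j .$$
Any $d\neq0$ with $X_Sd=0$ has $S\subseteq S_d$, and therefore lies in $\mathcal D$. Hence $X^Tv$ is orthogonal to $\ker X_S$, and $X^Tv=X_S^Ta$ for a vector $a$ that depends only on $v$ and $S$. Because $b^THb\ge\|X_Sb\|^2/w_j$, formula (1) gives $v^TPv\le\|a\|^2w_j$. There are finitely many possible sets $S$, so the first claim follows.

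If $\mathcal D=\emptyset$, then $\ker X_S=\{0\}$, so $S$ contains a basis $I'$. Then $H\succeq X_{I'}^TX_{I'}/w_j$, whence $\|P\|\le w_j\|XX_{I'}^{-1}\|^2\le w_jQ^2$. □

We next collect some facts about a single iteration started at $\beta$. Primes mark quantities computed from $w'=gw$ or from the new state $\beta'$, and $g=1$ for the DA algorithm. Since $P'=gP$ and $\bar r'=\bar r$,
$$r'=\bar r+\kappa P'\mathbf 1+\zeta,\qquad \zeta=(P')^{1/2}Z, \tag{2}$$
where $Z\sim\mathrm N_n(0,I)$ is independent of $(w,g)$.

Lemma 1 applies to each $w_i$, with $x=|r_i|$. For the sandwich algorithm it also applies, conditionally on $w$, to
$$G=gA\sim\mathrm{GIG}\big((n+p)/2,1,AB\big),\qquad x=\sqrt{AB}.$$
From now on, $G$ and $J$ refer to this draw. Lemma 1(iii) gives $g\le2\sqrt{B/A}+J/A$. If $0\le s\le N$, then $s/A\le1/\delta$, and therefore
$$gs\le(2\sqrt{Bs}+J)/\delta . \tag{3}$$

Suppose that $\mathcal D=\emptyset$. Taking $s=\|P\|$ in (3) and using Lemma 2(iii), we get $\|P'\|\le(2Q^2+J)/\delta$. By (2), the sandwich algorithm then satisfies
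$$\|r'\|_1\le\sqrt n\,Q+n\|P'\|+\sqrt{n\|P'\|}\,\|Z\|\le\frac{4n}{\delta}(Q^2+J)+\|Z\|^2 . \tag{4}$$
By Lemma 1(ii), the right-hand side has an exponential moment that is bounded uniformly in $\beta$.

We also need a coupling bound. We have
$$\pi(w|\beta)=\prod_i(2\pi w_i)^{-1/2}\exp\{|r_i|-w_i/2-r_i^2/(2w_i)\}.$$
Given two states with residuals $r$ and $\tilde r$, replace $|r_i|$ by $\min(|r_i|,|\tilde r_i|)$ and $r_i^2$ by $\max(r_i^2,\tilde r_i^2)$. The resulting function lies below both conditional densities, and its integral is at least $e^{-\|r-\tilde r\|_1}$. Hence
$$\|K(\beta,\cdot)-K(\tilde\beta,\cdot)\|_{\rm TV}\le1-e^{-\|r-\tilde r\|_1}, \tag{5}$$
and the same holds for $K^*$.

In the next two proofs, $c$ and $C$ are positive constants that may depend on the data and $\tau$, but not on the state, the iteration number or $R$. We put $a_i=1+|r_i|$ and $\Lambda=1+\|r\|_1$. A subscript $m$ denotes a value at time $m$.

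*Proof of Proposition 1.* We first reduce the problem to estimates on $\Lambda_m$. Both kernels have densities and $L^2$ norm less than one, so both chains converge in total variation from every starting point. By (5), the distances to $\pi$ at times $m\ge1$ are equicontinuous in $\beta$, so the convergence is uniform on compact sets. This gives two criteria for a proposed burn-in time $m(R)$, valid for either chain.

- If the variables $\Lambda_{m(R)}$ are tight, uniformly over large $R$ and $\|\beta_0\|\le R$, then the burn-in time is at most $m(R)+O(1)$.
- Suppose that there are starting points with $\|\beta_0\|\le R$ such that, for each $M$,
$$\lim_{j\to\infty}\limsup_{R\to\infty}\Pr(\Lambda_{m(R)-j}\le M)=0 .$$
Then the burn-in time is at least $m(R)-O(1)$, because $\pi(\Lambda\le M)\to1$ as $M\to\infty$.

*Step 1: the DA algorithm with $\rho>0$.* Changing the signs of $y$, $X$ and $\kappa$ together does not change the chain, so assume that $\kappa>0$. Let $\eta$ denote a random term, varying from line to line, with $E_\beta|\eta|\le C\Lambda^{1/2}$. Put $F=\mathbf 1^Tr$ and $\Delta=\gamma\|r\|_1-F$.

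Lemma 1 gives $N=\|r\|_1+\eta$ and $r^TW^{-1}r=\|r\|_1+\eta$. Also $E_\beta\|\zeta\|_1\le\sum_iE_\beta\sqrt{w_i}\le C\Lambda^{1/2}$. Thus, by (2) and Lemma 2,
$$F'=\kappa h+\eta,\qquad \|r'\|_1\le\kappa\sqrt{Nh}+\eta\le\rho\|r\|_1+\eta . \tag{6}$$
By Jensen's inequality, $(E\Lambda_{m+1})^{1/2}\le\rho^{1/2}(E\Lambda_m)^{1/2}+C$. Writing $R_m=\rho^mR$, we obtain
$$(E\Lambda_m)^{1/2}\le C(R_m^{1/2}+1)\qquad\text{whenever }\|\beta_0\|\le R. \tag{7}$$
This proves the upper bound.

For the lower bound, take $v=\mathbf 1$ and $u=\gamma(r-\bar r)\in\operatorname{col}(X)$ in (1). Since $\bar r^TW^{-1}X=0$, we have $u^TW^{-1}u\le\gamma^2r^TW^{-1}r$. Hence
$$h\ge2\gamma F-\gamma^2\|r\|_1+\eta=\gamma(F-\Delta)+\eta .$$
Combining this with (6) and $2\gamma\sqrt{Nh}\le\gamma^2N+h$ gives
$$F'\ge\rho(F-\Delta)+\eta,\qquad \Delta'\le\frac\kappa2(\gamma^2N-h)+\eta\le\rho\Delta+\eta . \tag{8}$$

Choose a unit vector $d$ with $-\mathbf 1^TXd=\gamma\|Xd\|_1$, and start at $\beta_0=Rd$. Then $F_0\ge cR-C$ and $\Delta_0\le C$. Let $m$ be such that $R_m\ge1$. By (7), the error terms at a time $k\le m$ have mean absolute value at most $CR_k^{1/2}$. Moreover,
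$$\sum_{k<m}\rho^{m-1-k}R_k^{1/2}\le CR_m^{1/2}.$$
Iterating the second inequality in (8) therefore gives $E\Delta_m^+\le CR_m^{1/2}$. Iterating the first then gives $E(cR_m-F_m)^+\le CR_m^{1/2}$. Since $\Lambda\ge F$,
$$\Pr(\Lambda_m\le cR_m/2)\le CR_m^{-1/2}.$$
At $m=\lfloor\log R/\log(1/\rho)\rfloor-j$ we have $R_m\ge\rho^{-j}$, so the second criterion applies.

*Step 2: estimates on the logarithmic scale.* For nonnegative variables arising in one iteration, write $U\lesssim V$ if $U\le\xi V$ for some $\xi\ge1$ with $\sup_\beta E_\beta\log\xi<\infty$. Write $U\asymp V$ if this holds in both directions. The relation is transitive, and it is preserved by sums, products, minima and positive powers.

In Lemma 1 we have $G\asymp1+x$. Indeed, $G\le(1+x)(2+J)$ by (iii), $G\gtrsim1$ by (i), and $G\ge x/(2+J)$ for $x\ge1$ by (iii). Consequently,
$$w_i\asymp a_i,\qquad N\asymp A\asymp\Lambda,\qquad B\le\sum_iy_i^2/w_i\lesssim1 .$$
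For the sandwich algorithm, $g\asymp(1+\sqrt{AB})/A$, so
$$\sqrt{B/\Lambda}\lesssim g\lesssim\Lambda^{-1/2}. \tag{9}$$

Since $P'_{ii}\le w_i'$ and $|(P'\mathbf 1)_i|\le\sqrt{P'_{ii}h'}$, equation (2) gives
$$a_i'\lesssim1+\sqrt{w_i'(1+\kappa^2h')}. \tag{10}$$
A normal variable $Y$ with variance $s^2>0$ satisfies $\Pr(|Y|\le ts)\le t$, whatever its mean. Therefore
$$a_i'\gtrsim\sqrt{P'_{ii}}. \tag{11}$$

For $\alpha\in(0,1)$, let $m_\alpha(R)=\lceil\log\log R/\log(1/\alpha)\rceil$. If $\Lambda'\lesssim\Lambda^\alpha$, then
$$E\log\Lambda_m\le\alpha^m\log\Lambda_0+C,$$
and the first criterion applies with $m_\alpha(R)$. In the other direction, suppose that some starting points with $\|\beta_0\|\le R$ give
$$\log\Lambda_m\ge\alpha^m\log R-\Xi_m,\qquad \Xi_m\ge0,\quad E\,\Xi_m\le C. \tag{12}$$
At $m=m_\alpha(R)-j$ we have $\alpha^m\log R\ge\alpha^{1-j}$. By Markov's inequality, the second criterion then applies with $m_\alpha(R)$.

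*Step 3: the DA algorithm with $\rho=0$.* Here $\kappa^2h=0$, so (10) gives $\Lambda'\lesssim\Lambda^{1/2}$.

For the lower bound, let $\underline a=\min\{a_i:x_i\ne0\}$. For each $i$ with $x_i\neq0$,
$$P_{ii}\ge x_i^T(X^TX)^{-1}x_i\,\min\{w_k:x_k\ne0\}\gtrsim\underline a .$$
By (11), $\underline a'\gtrsim\underline a^{1/2}$. Start at $Rd$, where the unit vector $d$ is not orthogonal to any nonzero row. Then $\underline a_0\ge cR$ for large $R$. Iterating, and using $\Lambda\ge\underline a$, gives (12) with $\alpha=1/2$.

*Step 4: upper bounds for the sandwich algorithm.* If $\mathcal D=\emptyset$, then (4) gives tightness after one iteration.

In general, (9) gives $w_i'\lesssim a_i\Lambda^{-1/2}$ and $h'\le gN\lesssim\Lambda^{1/2}$. By (10),
$$a_i'\lesssim a_i^{1/2}\quad\text{for every }i, \tag{13}$$
and hence $\Lambda'\lesssim\Lambda^{1/2}$.

Suppose now that $\kappa\mathbf 1^TXd=0$ for all $d\in\mathcal D$. Lemma 2(iii) with $v=\kappa\mathbf 1$ shows that $\kappa^2hB\le C$. Then (3), with $s=\kappa^2h$, gives $\kappa^2h'\lesssim1$. Since $w_i'\lesssim\Lambda^{1/2}$, (10) now yields $\Lambda'\lesssim\Lambda^{1/4}$.

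*Step 5: lower bounds for the sandwich algorithm.* Let $d_0\in\mathcal D$. In the third case of the formula for $T^*$, choose $d_0$ with $\kappa\mathbf 1^TXd_0\ne0$. Extend a maximal independent set of rows indexed by $S_{d_0}$ to a basis of rows. The dual basis vectors that correspond to the added rows span $\ker X_{S_{d_0}}$, which contains $d_0$. Each of them belongs to $\mathcal D$ and is orthogonal to $p-1$ independent rows.

We can therefore choose a unit vector $d\in\mathcal D$ such that the rows in $S=S_d$ have rank $p-1$ and, in the third case, $\kappa\mathbf 1^TXd\ne0$.

Put $a_S=\sum_{i\in S}a_i$. Because $S$ is not solvable,
$$B\ge c/\max_{i\in S}w_i\gtrsim1/a_S .$$
By (9), $g\gtrsim(a_S\Lambda)^{-1/2}$. For $i\notin S$, the rows in $S\cup\{i\}$ span $\mathbb R^p$, so $\Lambda\le C(a_S+a_i)\le2Ca_Sa_i$. It follows that
$$w_i'\gtrsim\Lambda^{1/2}a_S^{-3/2}\qquad(i\notin S).$$
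Only these indices contribute to $d^TH'd$. Taking $b=d$ in (1), we find that
$$v^TP'v\gtrsim\Lambda^{1/2}a_S^{-3/2}\qquad\text{for each fixed }v\text{ with }v^TXd\ne0. \tag{14}$$

Let $v$ be a coordinate vector with index outside $S$. Then (11) and (14) give $\Lambda'\gtrsim\Lambda^{1/4}a_S^{-3/4}$.

In the third case we can also take $v=\mathbf 1$. By (2),
$$|\kappa|h'\le C\Lambda'+\sqrt{h'}\,|Z_0|$$
for a standard normal $Z_0$. Thus $h'\le C(\Lambda'+Z_0^2)\lesssim\Lambda'$, and (14) gives $\Lambda'\gtrsim\Lambda^{1/2}a_S^{-3/2}$.

In both cases, then,
$$\Lambda'\gtrsim\Lambda^\alpha a_S^{-3/2}, \tag{15}$$
with $\alpha=1/4$ in the second case and $\alpha=1/2$ in the third. Start at $Rd$. The initial value of $a_S$ does not depend on $R$, and (13) gives $a_S'\lesssim a_S^{1/2}$. Hence $E\log a_{S,m}\le C$ for all $m$. Since $\Lambda_0\ge cR$, taking logarithms in (15) and iterating gives (12).

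This proves both formulas. For the final assertions, note that $\rho=0$ forces $\kappa\mathbf 1^TX=0$, which excludes the third case. □

The remaining proofs use a bound on the likelihood ratio $f=\pi(\beta'|w')/\pi(\beta')$ for the sandwich algorithm. We have
$$\tfrac\delta2\|r\|_1\le L\le2\|r\|_1 .$$
Let $\beta_{\rm LS}$ be the least squares estimate. Then $\|r\|_1\ge\|X(\beta-\beta_{\rm LS})\|$, and $\|u\|\ge\|u\|_1/\sqrt p$ on $\mathbb R^p$. Therefore
$$\int e^{-L}d\beta\le|X^TX|^{-1/2}(4\sqrt p/\delta)^p .$$
Also, $\pi(\beta'|w')\le|H'|^{1/2}\le|X^TX|^{1/2}(\min_iw_i')^{-p/2}$, and $w_i'\ge Gw_i/N$. Consequently,
$$f\le e^{2\|r'\|_1}\Big(\frac{4\sqrt p}{\delta}\Big)^p\Big(\frac{N}{G\min_iw_i}\Big)^{p/2}. \tag{16}$$

*Proof of Proposition 2.* Uniform ergodicity makes the burn-in time bounded in $R$. Proposition 1 therefore shows that the DA algorithm is never uniformly ergodic, and that (b) implies (a). Since $\|K^*\|<1$, (c) implies (b). It remains to deduce (c) from (a).

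By (4), $\sup_\beta E_\beta e^{c\|r'\|_1}<\infty$ for some $c>0$. By Lemma 1, $E_\beta N\le C\Lambda$, and the negative moments of $G$ and $\min_iw_i$ of any fixed order below $1/2$ are bounded. Applying Hölder's inequality to (16), we find $s>0$ such that
$$E_\beta f^s\le C\Lambda\qquad\text{for all }\beta .$$
Let $f_2$ be the value of $f$ in the second iteration. By (4) again, $Ef_2^s\le C\,E\Lambda_1\le C$, whatever the starting point.

Put $\phi_m(\beta,\tilde\beta)=k_m^*(\tilde\beta|\beta)/\pi(\tilde\beta)$. If $\mathcal R$ is the kernel of the middle step, then
$$\phi_1(\beta,\tilde\beta)=\iint\frac{\pi(w|\beta)}{\pi(w)}\,\frac{\pi(w'|\tilde\beta)}{\pi(w')}\,\mathcal R(w,dw')\,\pi(w)\,dw .$$
Reversibility of $\mathcal R$ makes $\phi_1$, and hence every $\phi_m$, symmetric at every pair of points.

The function $\phi_2(\beta,\cdot)$ is the expectation of $\pi(\cdot|w')/\pi(\cdot)$ over the second iteration's $w'$. Jensen's inequality gives
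$$\int\phi_2(\beta,\tilde\beta)^{1+s}\pi(\tilde\beta)\,d\tilde\beta\le Ef_2^s\le C .$$
By symmetry and Minkowski's inequality, $(K^*)^2$ is bounded from $L^1(\pi)$ to $L^{1+s}(\pi)$. It is also a contraction on $L^\infty(\pi)$. By the Riesz–Thorin theorem, it is bounded from $L^t(\pi)$ to $L^{t(1+s)}(\pi)$ for every $t\ge1$.

Now $\phi_{m+2}(\beta,\cdot)=(K^*)^2\phi_m(\beta,\cdot)$. After finitely many applications we obtain $j$ with $\sup_\beta\|\phi_j(\beta,\cdot)\|_{L^2(\pi)}<\infty$. For $m>2j$, the Chapman–Kolmogorov equations give
$$\phi_m(\beta,\tilde\beta)-1=\big\langle(K^*)^{m-2j}(\phi_j(\beta,\cdot)-1),\ \phi_j(\tilde\beta,\cdot)-1\big\rangle_{L^2(\pi)} .$$
Cauchy–Schwarz now yields (c), with $m_0=2j$. □

*Proof of Proposition 3.* In this proof, all constants are universal.

*Step 1: the spectral gap.* We use the following isoperimetric inequality (Kannan, Lovász and Simonovits, 1995; Lovász and Vempala, 2007). If $Y$ has a log-concave density on a Euclidean space, and $\mathsf E_1,\mathsf E_2,\mathsf E_3$ is a measurable partition of that space, then
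$$\Pr(Y\in\mathsf E_3)\ge c\,\frac{\operatorname{dist}(\mathsf E_1,\mathsf E_2)}{E\|Y-EY\|}\,\Pr(Y\in\mathsf E_1)\Pr(Y\in\mathsf E_2).$$
We apply it to $Y=r(\beta)$ on $y+\operatorname{col}(X)$, with $\beta\sim\pi$.

Let $\hat\beta$ minimize $L$. Convexity and integration by parts give
$$E_\pi L-L(\hat\beta)\le E_\pi[\nabla L(\beta)^T(\beta-\hat\beta)]=p .$$
Hence $E_\pi\|r\|_1\le2(2\ell+p)/\delta\le4\nu$, and $E\|Y-EY\|\le8\nu$.

For measurable $\mathsf E\subseteq\mathbb R^p$, let
$$\mathsf E_1=\{\beta\in\mathsf E:K(\beta,\mathsf E^c)<1/6\},\qquad \mathsf E_2=\{\beta\notin\mathsf E:K(\beta,\mathsf E)<1/6\},$$
and let $\mathsf E_3$ be the rest of the space. Since $2/3>1-e^{-1}$, (5) shows that residuals of points in $\mathsf E_1$ and $\mathsf E_2$ are at Euclidean distance at least $n^{-1/2}$.

If $\pi(\mathsf E_1)\le\pi(\mathsf E)/2$ or $\pi(\mathsf E_2)\le\pi(\mathsf E^c)/2$, then $\pi(\mathsf E_3)\ge\pi(\mathsf E)\pi(\mathsf E^c)/2$. Otherwise we use the isoperimetric inequality. In either case, reversibility gives
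$$\int_{\mathsf E}K(\beta,\mathsf E^c)\,\pi(d\beta)\ge\frac{\pi(\mathsf E_3)}{12}\ge\frac{c}{\sqrt n\,\nu}\,\pi(\mathsf E)\pi(\mathsf E^c).$$
For a positive reversible kernel, such a bound with coefficient $\theta$ implies $1-\|K\|\ge\theta^2/8$ (Lawler and Sokal, 1988). Together with $\|K^*\|\le\|K\|$, this proves the first assertion.

*Step 2: return from a distant point.* Put $u=(n+\|r\|_1)^{1/2}$, so that $E_\beta N\le2u^2$ by Lemma 1. For the sandwich algorithm, (3) gives $N'\le(2\sqrt{NB}+J)/\delta$. Also,
$$\|\bar r\|_1\le\sqrt{NB},\qquad \|P'\mathbf 1\|_1\le N',\qquad E[\|\zeta\|_1\,|\,w']\le(n+N')/2 .$$
Since $E[J|w]\le2n$, equation (2) yields
$$E[(u')^2\,|\,w]\le(5n+4\sqrt{NB})/\delta .$$

Choose a residual vector $\hat r$ with $\|\hat r\|_1=\ell$. Then $B\le\sum_i\hat r_i^2/w_i$. By Lemma 1(i), this sum is stochastically at most $\sum_i\hat r_i^2/Z_i^2$, with $Z_i$ independent standard normals. Because $1/Z_1^2$ is strictly stable with index $1/2$, the last sum has the law of $\ell^2/Z_1^2$. Thus $E_\beta B^{1/3}\le C\ell^{2/3}$, and Hölder's inequality gives
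$$E_\beta(NB)^{1/4}\le(E_\beta N)^{1/4}(E_\beta B^{1/3})^{3/4}\le C\sqrt{u\ell}.$$
It follows that $E_\beta u'\le C_1\sqrt{\nu u}$, where we may take $C_1\ge2$.

Set $v_m=Eu_m/(C_1^2\nu)$. By Jensen's inequality, $v_{m+1}\le\sqrt{v_m}$. Since $v_0\le\Lambda_0$, we have $v_1\le\Lambda_0$. If $\mathcal D=\emptyset$, then (4) gives $Eu_1^2\le14\nu^2Q^2$, so also $v_1\le Q$. Therefore
$$Eu_m\le C\nu\qquad\text{for all }m\ge m_1:=1+\big\lceil\log_2\log(3\min\{\Lambda_0,Q\})\big\rceil .$$

*Step 3: mixing after the return.* Consider iteration $m_1+1$. By Step 2, Markov's inequality and Lemma 1(i), for a large enough $C$ the following hold simultaneously with probability at least $7/8$:
$$\|r'\|_1\le C\nu^2,\qquad N\le C\nu^2,\qquad G\ge1/C,\qquad \min_iw_i\ge1/(Cn^2).$$
On this event, (16) gives $\log f\le C_2\nu^2$, because $p$, $n$ and $1/\delta$ are all at most $\nu$.

For measurable $\mathsf E$, conditioning on $w'$ shows that
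$$\Pr\big(\beta_{m_1+1}\in\mathsf E,\ f\le e^{C_2\nu^2}\big)\le e^{C_2\nu^2}\pi(\mathsf E).$$
The law of $\beta_{m_1+1}$ is thus the sum of a measure of mass at most $1/8$ and a measure whose density with respect to $\pi$ is at most $e^{C_2\nu^2}$. After $m$ further iterations, the total variation distance to $\pi$ is at most
$$\tfrac18+e^{C_2\nu^2}\|K^*\|^m .$$
By Step 1, this is at most $1/4$ once $m\ge Cn\nu^4$. □

We close with an example and the limits of these results. Take a model with an intercept and $\tau\ne1/2$. The DA algorithm needs $\log R/\log(1/|1-2\tau|)+O(1)$ iterations from the worst point within distance $R$ of the origin. Here $|1-2\tau|$ is exactly the threshold in H&K's drift condition. If the remaining covariates are drawn from a joint density, the design is almost surely in general position, and the sandwich algorithm needs a number of iterations that is bounded in $R$.

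In a two-group comparison with two unequal responses in one group, $\mathcal D\neq\emptyset$ and uniform ergodicity fails. For $\tau=1/2$, this example shows that the factor $1/2$ in $T^*(R)\le T(R)/2+O(1)$ cannot be reduced.

The $O(1)$ terms in Proposition 1 and the constants in Proposition 2 depend on the data. We do not claim that the powers of $n$ and $\nu$ in Proposition 3 are optimal. All three propositions assume a flat prior and a fixed scale.
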